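\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide,booktabs,hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ST}{\quad\text{s.t.}\quad}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{A Sharp Convergence Analysis of the Global Regularization Method for Mathematical Programs with Vanishing Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mathematical programs with vanishing constraints (MPVCs) are often solved by relaxing each constraint $G_iH_i\le 0$ to $G_iH_i\le t$ and letting $t$ tend to zero. Limits of $\eps$-stationary points of the relaxed problems are known to be T-stationary if $\eps=O(t)$ and MPVC-MFCQ holds. We weaken both hypotheses. The tolerance $\eps=o(\sqrt t)$ suffices, and this order is optimal. MPVC-MFCQ can be replaced by a new condition that is strictly weaker than MPVC-CPLD; equality constraints, if present, then need an additional accuracy requirement, which cannot be dropped. The new condition is the weakest possible among those inherited by subsystems of the constraints. For analytic or semialgebraic constraints we obtain asymptotic T-stationarity without a constraint qualification, and we show that this fails for $C^\infty$ constraints. The main theorem carries over to the Scholtes method for complementarity constraints.
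\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this paper is the \emph{mathematical program with vanishing constraints (MPVC)}
\begin{equation}\label{eq:MPVC}
\begin{array}{lll}
\min & f(x)\\
\text{s.t.} & g_i(x)\le 0 & (i=1,\dots,m),\\
& h_j(x)=0 & (j=1,\dots,p),\\
& H_i(x)\ge 0,\quad G_i(x)H_i(x)\le 0 & (i=1,\dots,l),
\end{array}
\end{equation}
with continuously differentiable data $f,g_i,h_j,G_i,H_i:\R^n\to\R$. This problem class goes back to Achtziger and Kanzow \cite{AcK08} and has its origin in structural optimization. A standard way to solve it is the \emph{global regularization}, modelled on the method of Scholtes \cite{Sch01} for \emph{mathematical programs with complementarity constraints (MPCCs)}. One solves
\begin{equation}\tag{$R(t)$}
\min f(x)\ST g(x)\le 0,\quad h(x)=0,\quad H_i(x)\ge 0,\quad G_i(x)H_i(x)\le t\quad(i=1,\dots,l)
\end{equation}
approximately for parameters $t_k\downarrow 0$.

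Convergence of exact KKT points of $R(t_k)$ was studied in \cite{IzS09,AKH12}. Our starting point is the following result of Hoheisel, Pablos, Pooladian, Schwartz and Steverango \cite[Theorem~3.1]{HPPSS}: a limit $x^*$ of $\eps_k$-stationary points of $R(t_k)$ is T-stationary, provided that
\begin{equation}\label{eq:old}
\eps_k=O(t_k)\qquad\text{and}\qquad\text{MPVC-MFCQ holds at }x^*.
\end{equation}
The corresponding theorems for MPCCs assume MPCC-MFCQ \cite{HKS13} and, in the inexact case, $\eps_k=o(t_k)$ \cite{KaS15}. Several other regularizations converge under MPVC-CPLD or related rank conditions when the subproblems are solved exactly \cite{HKS12local,HKS12new,DHM19}. Among the four schemes compared in \cite{HPPSS}, the global one is the only one for which such a result is missing. It is also the only one that retains T-stationarity in the inexact setting.

Sequential optimality conditions have led to convergence results under very weak constraint qualifications for a number of methods, see Andreani et al.\ \cite{AHSS19}, Ramos \cite{Ram21} and the general framework of Mehlitz \cite{Meh20}. Example~\ref{ex:smooth} below shows that such cone-continuity conditions are not sufficient for the global regularization, even with exact KKT points. The recent work of L\"ammel and Shikhman \cite{ShL25,LaS26} gives a fine analysis of regularizations of MPCCs under MPCC-LICQ. We are not aware of an earlier weakening of either hypothesis in \eqref{eq:old}.

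We prove the following.
\begin{itemize}
\item The tolerance in \eqref{eq:old} can be enlarged to $\eps_k=o(\sqrt{t_k})$ (Theorem~\ref{thm:main}). The conclusion can fail whenever $\liminf\eps_k/\sqrt{t_k}>0$ (Example~\ref{ex:tolerance}).
\item At the same time, MPVC-MFCQ can be replaced by MPVC-CPLD, and even by a strictly weaker condition that we call MPVC-APLD (Theorem~\ref{thm:main}). If there are equality constraints, we then need a condition such as $h(x^k)=o(t_k)$, and this order is again optimal (Example~\ref{ex:equality}).
\item Every constraint qualification that is inherited by subsystems and yields this convergence result implies MPVC-APLD (Theorem~\ref{thm:weakest}).
\item For analytic or semialgebraic constraints, an asymptotic form of T-stationarity holds without any constraint qualification (Theorem~\ref{thm:analytic}).
\end{itemize}
Under MPVC-MFCQ one shows that the multipliers of $\nabla G_i$ and $\nabla H_i$ stay bounded. Under our assumptions they need not. What replaces boundedness is an estimate of order $t^{-1/2}$ for the multipliers of the constraints $G_iH_i\le t$.

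Section~\ref{sec:prelim} collects the stationarity concepts and constraint qualifications. Section~\ref{sec:conv} contains the convergence results. Their sharpness is the topic of Section~\ref{sec:sharp}, and Section~\ref{sec:final} closes the paper.

We write $\|\cdot\|$ for the Euclidean norm, $\supp(y)$ for the set of indices of the nonzero entries of $y$, and $s^\pm:=\max\{\pm s,0\}$. The letter $C$ denotes positive constants that depend only on the constraint functions and on $x^*$. Its value may change from line to line.

\section{Preliminaries}\label{sec:prelim}

\subsection{Approximate Stationarity for the Regularized Problems}

For multipliers $(\lambda,\mu,\nu,\delta)\in\R^m\times\R^p\times\R^l\times\R^l$ and a point $x$, we abbreviate
\begin{equation}\label{eq:w}
w:=\sum_{i=1}^m\lambda_i\nabla g_i(x)+\sum_{j=1}^p\mu_j\nabla h_j(x)-\sum_{i=1}^l\nu_i\nabla H_i(x)+\sum_{i=1}^l\delta_i\nabla(G_iH_i)(x).
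\end{equation}
We use the notion of inexactness from \cite{KaS15,HPPSS}.

\begin{definition}\label{def:eps}
Let $\eps\ge0$. A point $x$ is \emph{$\eps$-stationary} for $R(t)$ if it violates no constraint of $R(t)$ by more than $\eps$ and there are multipliers with $\|\nabla f(x)+w\|_\infty\le\eps$ such that, for all $i$, we have $\lambda_i,\nu_i,\delta_i\ge-\eps$ and
\begin{equation}\label{eq:comp}
|\lambda_ig_i(x)|\le\eps,\qquad|\nu_iH_i(x)|\le\eps,\qquad|\delta_i(G_i(x)H_i(x)-t)|\le\eps.
\end{equation}
\end{definition}

The case $\eps=0$ gives the KKT points. We call $(\lambda,\mu,\nu,\delta)$ a \emph{$(t,\eps)$-multiplier at $x$} if $\lambda,\nu,\delta\ge0$ and \eqref{eq:comp} holds.

Let $x^k$ be $\eps_k$-stationary for $R(t_k)$, where $t_k,\eps_k\to0$ and $x^k\to x^*$. Then $x^*$ is feasible for \eqref{eq:MPVC}. Replacing $\lambda^k,\nu^k,\delta^k$ by their positive parts preserves \eqref{eq:comp} and changes $w^k$ by $O(\eps_k)$. In the proofs we therefore work with
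\begin{equation}\label{eq:setup}
(t_k,\eps_k)\text{-multipliers at }x^k\text{ such that }w^k\to-\nabla f(x^*).
\end{equation}

\subsection{Stationary Points for MPVCs}

Fix a feasible point $x^*$ of \eqref{eq:MPVC}. Let $I_g:=\{i\mid g_i(x^*)=0\}$ and $I_0:=\{i\mid H_i(x^*)=0\}$. We partition $\{1,\dots,l\}$ into $I_{+0},I_{+-},I_{0+},I_{00},I_{0-}$ according to the signs of $H_i(x^*)$ and $G_i(x^*)$, in this order.

\begin{definition}[\cite{IzS09,DSS12}]
The point $x^*$ is \emph{weakly stationary} if
\[
-\nabla f(x^*)=\sum_{i\in I_g}\lambda_i\nabla g_i(x^*)+\sum_{j=1}^p\mu_j\nabla h_j(x^*)+\sum_{i\in I_{+0}\cup I_{00}}\eta_i^G\nabla G_i(x^*)-\sum_{i\in I_0}\eta^H_i\nabla H_i(x^*)
\]
with $\lambda\ge0$, $\eta^G\ge0$ and $\eta_i^H\ge0$ for $i\in I_{0-}$. It is \emph{T-stationary} if these multipliers can be chosen with $\eta_i^G\eta_i^H\le0$ for all $i\in I_{00}$, and \emph{M-stationary} if they can be chosen with $\eta_i^G\eta_i^H=0$ for all $i\in I_{00}$.
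\end{definition}

It is convenient to absorb the signs into the functions. Let $(c_a)_{a\in A}$ be the family
\[
g_i\ (i\in I_g),\qquad G_i\ (i\in I_{+0}\cup I_{00}),\qquad -H_i\ (i\in I_0),\qquad H_i\ (i\in I_{0+}\cup I_{00}).
\]
Each entry of this list has its own label $a$, even if two entries agree as functions. All $c_a$ vanish at $x^*$. A set $S\subseteq A$ is \emph{admissible} if, whenever it contains the label of $-H_i$, it contains neither the label of $G_i$ nor that of $H_i$. Subsets of admissible sets are admissible. A vector $y\in\R^A$ is \emph{admissible} if $y\ge0$ and $\supp(y)$ is admissible. Put
\[
L(x):=\spn\{\nabla h_1(x),\dots,\nabla h_p(x)\},\qquad K(x):=L(x)+\Big\{\sum_{a\in A}y_a\nabla c_a(x)\ \Big|\ y\text{ admissible}\Big\}.
\]
The cone $K(x)$ is a finite union of polyhedral cones and hence closed. By construction,
\[
x^*\text{ is T-stationary}\quad\Longleftrightarrow\quad-\nabla f(x^*)\in K(x^*).
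\]

\subsection{MPVC-tailored Constraint Qualifications}\label{ssec:cq}

Consider the two groups of gradients
\begin{equation}\label{eq:family}
\begin{aligned}
&\nabla g_i\ (i\in I_g),\quad-\nabla H_i\ (i\in I_{0-}),\quad\nabla G_i\ (i\in I_{+0}\cup I_{00});\\
&\nabla h_j\ (j=1,\dots,p),\quad\nabla H_i\ (i\in I_{0+}\cup I_{00}).
\end{aligned}
\end{equation}
A subfamily is \emph{positively linearly dependent} if some nontrivial linear combination of it, with nonnegative coefficients in the first group, is zero. As in \cite{HPPSS}, the point $x^*$ satisfies
\begin{itemize}
\item \emph{MPVC-LICQ} if the family \eqref{eq:family} is linearly independent at $x^*$;
\item \emph{MPVC-MFCQ} if it is not positively linearly dependent at $x^*$;
\item \emph{MPVC-CPLD} if every subfamily that is positively linearly dependent at $x^*$ is linearly dependent at all points near $x^*$.
\end{itemize}

Fix $B\subseteq\{1,\dots,p\}$ such that $\nabla h_j(x^*)$ $(j\in B)$ is a basis of $L(x^*)$. If $\dim L(x)$ is constant near $x^*$, then $\nabla h_j(x)$ $(j\in B)$ is a basis of $L(x)$ near $x^*$, so $L(x)$ depends continuously on $x$. For nonempty $S\subseteq A$ define
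\[
d_S(x):=\dist\big(\conv\{\nabla c_a(x)\mid a\in S\},\,L(x)\big).
\]
A \emph{circuit} is an admissible set $S$ with $d_S(x^*)=0$ that is minimal with this property.

For a circuit $S$ there is a vector $z^S$ in the unit simplex of $\R^S$ such that
\begin{equation}\label{eq:line}
z^S_a>0\ \ (a\in S)\qquad\text{and}\qquad\Big\{z\in\R^S\ \Big|\ \sum_{a\in S}z_a\nabla c_a(x^*)\in L(x^*)\Big\}=\R z^S.
\end{equation}
Indeed, this subspace meets the simplex in some point $z^S$, which has full support by minimality. If the subspace contained some $z\notin\R z^S$, a suitable $z^S+sz$ would be nonnegative and nonzero with smaller support, against minimality.

\begin{definition}\label{def:APLD}
The point $x^*$ satisfies the \emph{MPVC-approximate positive linear dependence CQ (MPVC-APLD)} if $\dim L(x)$ is constant near $x^*$ and there is $C>0$ such that
\[
d_S(x)\le C\sum_{a\in S}|c_a(x)|
\]
for all circuits $S$ and all $x$ near $x^*$.
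\end{definition}

Thus a positive dependence has to persist only up to an error of the size of the constraint values involved.

\begin{lemma}\label{lem:implications}
MPVC-CPLD implies MPVC-APLD. Under MPVC-MFCQ, MPVC-APLD holds and there are no circuits.
\end{lemma}

\begin{proof}
Assume MPVC-CPLD. Applied to $\nabla h_i$ $(i\in B\cup\{j\})$ for each $j\notin B$, it shows that $\dim L(x)$ is constant near $x^*$. A circuit $S$ never contains both $H_i$ and $-H_i$. Up to signs in the second group, $\nabla c_a$ $(a\in S)$ and $\nabla h_j$ $(j\in B)$ therefore form a subfamily of \eqref{eq:family} that is positively linearly dependent at $x^*$. Hence, for $x$ near $x^*$, there is $z(x)$ with $\|z(x)\|_1=1$ and $\sum_az_a(x)\nabla c_a(x)\in L(x)$. By \eqref{eq:line}, the only possible accumulation points of $z(x)$ as $x\to x^*$ are $\pm z^S$. So $z(x)$ or $-z(x)$ lies in the simplex, and $d_S(x)=0$ near $x^*$.

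MPVC-MFCQ excludes positively linearly dependent subfamilies. It thus implies MPVC-CPLD and rules out circuits.
\end{proof}

The same argument gives MPVC-APLD if every system $h=0$, $c_a\le0$ $(a\in S)$ with admissible $S$ satisfies the relaxed CPLD condition of \cite{AHSS12a}. The converse implications fail.

\begin{example}
Let $x^*=0\in\R^2$, $H_1=H_2=1$, $G_1=x_1$ and $G_2=-x_1(1+x_2)$. The only circuit is $\{G_1,G_2\}$. Since $(1+x_2)\nabla G_1+\nabla G_2=(0,-G_1)^T$, MPVC-APLD holds. The two gradients are linearly independent for $x_1\ne0$, so MPVC-CPLD and its relaxed version are violated.
\end{example}

\section{Convergence Properties of the Global Regularization}\label{sec:conv}

Throughout this section, $x^*$ is feasible for \eqref{eq:MPVC}.

\subsection{Estimates for the Multipliers}

We first compare the multipliers of $R(t)$ with admissible vectors. As in \cite{Sch01,HPPSS}, we expand the gradients of the products. With
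\[
\eta_i^G:=\delta_iH_i(x),\qquad\eta_i^H:=\nu_i-\delta_iG_i(x),
\]
formula \eqref{eq:w} becomes
\begin{equation}\label{eq:expanded}
w=\sum_j\mu_j\nabla h_j(x)+\sum_i\lambda_i\nabla g_i(x)+\sum_i\eta_i^G\nabla G_i(x)+\sum_i(-\eta_i^H)\nabla H_i(x).
\end{equation}
By a \emph{term} we mean a summand of one of the last three sums. It has the form $\eta\nabla F(x)$, where $F$ is one of $g_i,G_i,H_i$. The first lemma needs no constraint qualification.

\begin{lemma}\label{lem:delete}
There are a neighborhood $U$ of $x^*$ and $C_1>0$ with the following property. Let $x\in U$, $t\in(0,1]$, $\eps\ge0$, and let a $(t,\eps)$-multiplier at $x$ be given. Put
\[
D:=\|\delta\|_\infty,\qquad\beta:=C_1\Big(\frac{\eps}{\sqrt t}+Dt+D\max_iH_i(x)^-\Big).
\]
Then one can delete from \eqref{eq:expanded} some terms with $|\eta|\le\beta$ so that what remains is
\[
v=\sum_j\mu_j\nabla h_j(x)+\sum_{a\in A}y_a\nabla c_a(x)
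\]
with admissible $y$. Each remaining nonzero term appears here with $y_a=|\eta|$ and $c_a=\sign(\eta)F$. Moreover,
\begin{equation}\label{eq:products}
\|v-w\|\le\beta\qquad\text{and}\qquad-2\eps\le y_ac_a(x)\le Dt+2\eps\quad(a\in A).
\end{equation}
\end{lemma}

\begin{proof}
Choose $U$ bounded and such that each $g_i,G_i,H_i$ that is nonzero at $x^*$ keeps its sign and stays away from zero on $U$. By \eqref{eq:comp},
\begin{equation}\label{eq:balance}
|\eta_i^GG_i(x)-\delta_it|\le\eps,\qquad|-\eta_i^HH_i(x)-\delta_it|\le2\eps.
\end{equation}
Hence every term satisfies $-2\eps\le\eta F(x)\le Dt+2\eps$. Furthermore,
\begin{equation}\label{eq:key}
\eta_i^G\eta_i^H=\delta_i\,\eta_i^HH_i(x)\le\delta_i(2\eps-\delta_it)\le\frac{\eps^2}{t}.
\end{equation}
We delete terms in three steps.
\begin{enumerate}
\item Delete all terms with $F(x^*)\neq0$. They satisfy $|\eta|\le C(Dt+2\eps)$.
\item Delete all terms $\eta_i^G\nabla G_i(x)$ with $\eta_i^G<0$. They satisfy $|\eta_i^G|\le DH_i(x)^-$.
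\item If both terms belonging to $G_i$ and $H_i$ remain and $\eta_i^G,\eta_i^H>0$, delete one with the smaller $|\eta|$. By \eqref{eq:key}, it satisfies $|\eta|\le\eps/\sqrt t$.
\end{enumerate}
For $i\in I_{0-}$ we have $G_i(x)<0$ and thus $\eta_i^H\ge0$. Together with the first two steps, this shows that $\sign(\eta)F$ belongs to the family $(c_a)$ for each remaining nonzero term. The third step makes $y$ admissible. Since $\eps\le\eps/\sqrt t$ and the gradients are bounded on $U$, all estimates hold for $C_1$ large enough.
\end{proof}

The task is now to bound $D$. For a circuit $S$, let $z^S(x)$ be a point of the simplex at which the distance $d_S(x)$ is attained. Under MPVC-APLD, $d_S(x)\to0$ as $x\to x^*$, so \eqref{eq:line} gives $z^S(x)\to z^S$. Hence there is $\gamma>0$ with
\begin{equation}\label{eq:gamma}
\gamma\le z_a^S(x)\le1\qquad\text{for all circuits $S$, all $a\in S$ and all $x$ near $x^*$.}
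\end{equation}
The next lemma says that, up to the residual of the equations, a function in a circuit can be positive only if another one is comparably negative. The use of constraint functions as coordinates follows the proof that CPLD implies quasinormality \cite{AMS05}.

\begin{lemma}\label{lem:circuit}
Let MPVC-APLD hold at $x^*$. Then, for all circuits $S$, all $a\in S$ and all $x$ near $x^*$,
\[
c_a(x)\le C\Big(\sum_{b\in S}c_b(x)^-+\|h(x)\|\Big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:line}, the functions $u_b:=c_b$ $(b\in S\setminus\{a\})$ and $q_j:=h_j$ $(j\in B)$ have linearly independent gradients at $x^*$. Add affine functions $r_i$ vanishing at $x^*$ such that $\Psi=(u,q,r)$ is a $C^1$-diffeomorphism from a neighborhood of $x^*$ onto an open ball centered at $0$. For $\varphi:=c_a\circ\Psi^{-1}$ the chain rule gives
\[
\nabla c_a=\sum_{b\ne a}\frac{\partial\varphi}{\partial u_b}\nabla c_b+\sum_{j\in B}\frac{\partial\varphi}{\partial q_j}\nabla h_j+\sum_i\frac{\partial\varphi}{\partial r_i}\nabla r_i.
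\]
Comparison with \eqref{eq:line} yields $\partial\varphi/\partial u_b(0)=-z_b^S/z_a^S<0$. We shrink the ball so that these derivatives are negative and $\nabla\varphi$ is bounded on it.

There is $\ell\in L(x)$ such that $\sum_{b\in S}z_b^S(x)\nabla c_b(x)-\ell$ has norm $d_S(x)$. Expand this vector in the basis formed by the gradients of the components of $\Psi$ at $x$. Its coefficient at $\nabla r_i$ is $z_a^S(x)\,\partial\varphi/\partial r_i$. By \eqref{eq:gamma} and MPVC-APLD, on a possibly smaller ball,
\[
\|\nabla_r\varphi(u,q,r)\|\le Cd_S(x)\le C\big(\|u\|_1+|\varphi(u,q,r)|\big).
\]
Since $\varphi(0)=0$, Gronwall's inequality along the rays $s\mapsto(0,0,sr)$ shows that $\varphi(0,0,r)=0$ throughout the ball. Integrating $\nabla\varphi$ along the segment from $(0,0,r)$ to $(u,q,r)$ now gives $\varphi(u,q,r)\le C(\sum_bu_b^-+\|q\|)$.
\end{proof}

Arguments based on CPLD usually reduce the multipliers by a Carath\'eodory-type lemma and discard the part that is removed, see e.g.\ \cite{AHSS12a}. We need information about that part as well. We obtain it from a decomposition into circuits, in the spirit of \cite{Roc69}.

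\begin{lemma}\label{lem:reduce}
Let MPVC-APLD hold at $x^*$. There are a neighborhood $U$ of $x^*$ and $C_0>0$ with the following property. Let $x\in U$, let $y$ be admissible, let $v\in\sum_ay_a\nabla c_a(x)+L(x)$, and put $E:=\sum_ay_a|c_a(x)|$. Then there are $\bar y$ with $0\le\bar y\le y$ and $\bar\mu\in\R^p$ such that
\begin{align}
\Big\|v-\sum_a\bar y_a\nabla c_a(x)-\sum_j\bar\mu_j\nabla h_j(x)\Big\|&\le C_0E,\label{eq:red1}\\
\|(\bar y,\bar\mu)\|&\le C_0(\|v\|+E),\label{eq:red2}\\
(y_a-\bar y_a)\big(c_a(x)-C_0\|h(x)\|\big)&\le C_0\sum_{b\in A}y_bc_b(x)^-\qquad(a\in A).\label{eq:red3}
\end{align}
If there are no circuits, one can take $\bar y=y$.
\end{lemma}

\begin{proof}
Extend the vectors $z^S(x)$ by zeros to $\R^A$. Start with $y$. As long as the support of the current vector contains a circuit $S$, subtract the largest multiple of $z^S(x)$ that keeps the vector nonnegative. Each step shrinks the support, so we arrive at
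\[
y=\bar y+\sum_S\theta_Sz^S(x),\qquad\theta_S\ge0,\quad\bar y\ge0,
\]
where $\supp(\bar y)$ contains no circuit. By \eqref{eq:gamma},
\begin{equation}\label{eq:theta}
y_b-\bar y_b\le\sum_{S\ni b}\theta_S\le y_b/\gamma\qquad(b\in A).
\end{equation}
Therefore
\[
\dist\Big(v-\sum_a\bar y_a\nabla c_a(x),L(x)\Big)\le\sum_S\theta_Sd_S(x)\le C\sum_S\theta_S\sum_{b\in S}|c_b(x)|\le CE/\gamma.
\]
This gives \eqref{eq:red1} with $\supp(\bar\mu)\subseteq B$.

Consider all unit vectors $(y',\mu')$ such that $y'$ is admissible, $\supp(y')$ contains no circuit and $\supp(\mu')\subseteq B$. They form a compact set on which $\sum_ay'_a\nabla c_a(x^*)+\sum_j\mu'_j\nabla h_j(x^*)$ does not vanish. The norm of this expression is thus bounded away from zero, also when $x^*$ is replaced by any $x$ in a small neighborhood. By homogeneity, \eqref{eq:red2} follows from \eqref{eq:red1}.

Finally, \eqref{eq:red3} is trivial unless its second factor is positive. In that case, \eqref{eq:theta} and Lemma~\ref{lem:circuit} show, for $C_0$ large enough, that its left-hand side is at most
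\[
C\sum_{S\ni a}\theta_S\sum_{b\in S}c_b(x)^-\le\frac C\gamma\sum_{b\in A}y_bc_b(x)^-.\qedhere
\]
\end{proof}

We can now bound the multipliers of the relaxed constraints.

\begin{lemma}\label{lem:bound}
Let MPVC-APLD hold at $x^*$. There are a neighborhood $U$ of $x^*$, $\tau\in(0,1]$ and $C_2>0$ with the following property. Suppose that
\[
x\in U,\qquad0<t\le\tau,\qquad0\le\eps\le\tau\sqrt t,\qquad H_i(x)\ge-\eps\quad(i=1,\dots,l),
\]
and that either $\|h(x)\|\le\tau t$ or there are no circuits. Then every $(t,\eps)$-multiplier at $x$ satisfies
\[
\sqrt t\,\|\delta\|_\infty\le C_2\Big(\|w\|+\frac{\eps}{\sqrt t}\Big).
\]
\end{lemma}

\begin{proof}
Otherwise the assertion fails, for every $k$, with $\tau=1/k$, $C_2=k$ and the ball of radius $1/k$ around $x^*$. This yields a sequence of counterexamples, whose index $k$ we suppress. With $\rho:=\eps/\sqrt t$, $D:=\|\delta\|_\infty$ and $\Delta:=D\sqrt t>0$, we have
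\[
x\to x^*,\qquad t\to0,\qquad\rho\to0,\qquad\|w\|+\rho=o(\Delta),
\]
and $h(x)=o(t)$ unless there are no circuits. In particular,
\begin{equation}\label{eq:epssmall}
\eps=\rho\sqrt t=o(Dt).
\end{equation}
Apply Lemma~\ref{lem:delete}, and then apply Lemma~\ref{lem:reduce} to the resulting $y$ and $v$. Since $Dt=\Delta\sqrt t$ and $D\eps=\Delta\rho$, we get
\[
\beta\le C_1(\rho+\Delta\sqrt t+\Delta\rho)=o(\Delta),\qquad E\le|A|(Dt+2\eps)=o(\Delta).
\]
Hence $\|v\|\le\|w\|+\beta=o(\Delta)$, and \eqref{eq:red2} gives $\|\bar y\|=o(\Delta)$.

Choose $i$ with $\delta_i=D$. By \eqref{eq:comp} and \eqref{eq:epssmall}, $G_i(x)H_i(x)=(1+o(1))t$. Let $F$ be one of $G_i,H_i$ with the smaller modulus at $x$. The other factor is bounded, so eventually
\[
t/C\le|F(x)|\le2\sqrt t.
\]
Let $\eta\nabla F(x)$ be the corresponding term. By \eqref{eq:balance} and \eqref{eq:epssmall}, $\eta F(x)=(1+o(1))Dt$. Thus eventually $|\eta|\ge\Delta/3>\beta$, and this term is not deleted. Its label $a$ satisfies
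\[
y_a\ge\Delta/3,\qquad c_a(x)=|F(x)|\ge t/C,\qquad y_ac_a(x)=(1+o(1))Dt.
\]
It follows that $\bar y_a=o(y_a)$. If there are no circuits, this contradicts $\bar y=y$. Otherwise $\|h(x)\|=o(t)=o(c_a(x))$, and \eqref{eq:red3} and \eqref{eq:products} give
\[
(1+o(1))Dt\le C_0\sum_by_bc_b(x)^-\le2C_0|A|\eps.
\]
This contradicts \eqref{eq:epssmall}.
\end{proof}

\subsection{Continuously Differentiable Constraints}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let $t_k\downarrow0$, $\eps_k\to0$, and let $x^k$ be $\eps_k$-stationary points of $R(t_k)$ with multipliers $(\lambda^k,\mu^k,\nu^k,\delta^k)$ and $x^k\to x^*$. Assume one of the following:
\begin{itemize}
\item[(a)] MPVC-MFCQ holds at $x^*$;
\item[(b)] MPVC-APLD holds at $x^*$ and $h(x^k)=o(t_k)$;
\item[(c)] MPVC-CPLD holds at $x^*$ and $|\mu_j^kh_j(x^k)|\le\eps_k$ for all $j$ and $k$.
\end{itemize}
If $\eps_k=o(\sqrt{t_k})$, then $x^*$ is a T-stationary point of \eqref{eq:MPVC} and $\delta^k=O(t_k^{-1/2})$. More generally, with $\kappa:=\liminf_{k\to\infty}\eps_k/\sqrt{t_k}$,
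\begin{equation}\label{eq:main}
\dist\big(-\nabla f(x^*),K(x^*)\big)\le C\kappa\,\big(1+\|\nabla f(x^*)\|\big).
\end{equation}
\end{theorem}

\begin{proof}
We first reduce (c) to (b). Replace each equation $h_j=0$ by the inequalities $h_j\le0$ and $-h_j\le0$, with multipliers $(\mu_j^k)^+$ and $(\mu_j^k)^-$. The points $x^k$ remain $\eps_k$-stationary, and $K(x^*)$ is unchanged. MPVC-CPLD is preserved as well: a subfamily that contains both $\nabla h_j$ and $-\nabla h_j$ is linearly dependent everywhere, and any other positively linearly dependent subfamily is, up to signs, one of the original problem. The new problem has no equations, so it satisfies (b) by Lemma~\ref{lem:implications}.

Now assume (a) or (b). By Lemma~\ref{lem:implications}, MPVC-APLD holds in both cases, and there are no circuits in case (a). Let $\tau$ be as in Lemma~\ref{lem:bound}. If $\kappa\ge\tau$, then \eqref{eq:main} holds with $C=1/\tau$, because $0\in K(x^*)$. So let $\kappa<\tau$. Pass to a subsequence with $\eps_k/\sqrt{t_k}\to\kappa$, and take multipliers as in \eqref{eq:setup}. Lemma~\ref{lem:bound} applies for large $k$ and yields, for $D_k:=\|\delta^k\|_\infty$,
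\begin{equation}\label{eq:Dk}
\limsup_{k\to\infty}D_k\sqrt{t_k}\le C_2\big(1+\|\nabla f(x^*)\|\big).
\end{equation}
In particular, $D_kt_k\to0$. Let $y^k$, $v^k$ and $\beta_k$ be given by Lemma~\ref{lem:delete}. From $H_i(x^k)^-\le\eps_k$ and \eqref{eq:Dk} we obtain
\begin{equation}\label{eq:vk}
\limsup_{k\to\infty}\|v^k+\nabla f(x^*)\|\le\limsup_{k\to\infty}\beta_k\le C_1\kappa\big(1+C_2(1+\|\nabla f(x^*)\|)\big).
\end{equation}
Hence $\{v^k\}$ is bounded. By \eqref{eq:products}, $E_k:=\sum_ay_a^k|c_a(x^k)|\to0$. The vectors $(\bar y^k,\bar\mu^k)$ from Lemma~\ref{lem:reduce} are therefore bounded. By \eqref{eq:red1} and the continuity of the gradients,
\[
v^k-\sum_a\bar y_a^k\nabla c_a(x^*)-\sum_j\bar\mu_j^k\nabla h_j(x^*)\to0.
\]
Each $\bar y^k$ is admissible, so $\dist(v^k,K(x^*))\to0$. Together with \eqref{eq:vk}, this proves \eqref{eq:main}.

If $\eps_k=o(\sqrt{t_k})$, then $\kappa=0$, and $x^*$ is T-stationary because $K(x^*)$ is closed. In this case \eqref{eq:Dk} holds for the whole sequence. Since taking positive parts changed $\delta^k$ only by $O(\eps_k)$, the bound on $\delta^k$ follows.
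\end{proof}

Case (a) contains \cite[Theorem~3.1]{HPPSS}. The condition on $h$ in (b) is void if $p=0$, and it is automatic if $\eps_k=o(t_k)$. In particular, the exact case needs no side condition, which improves \cite[Corollary~3.2]{HPPSS}.

\begin{corollary}\label{cor:exact}
Every limit of KKT points of $R(t_k)$, $t_k\downarrow0$, that satisfies MPVC-APLD is T-stationary. In particular, this holds under MPVC-CPLD.
\end{corollary}

It remains to check that the regularized problems still have multipliers under the weaker constraint qualification. Under MPVC-MFCQ this follows from \cite[Theorem~3.3]{HPPSS}.

\begin{theorem}\label{thm:KKT}
Let MPVC-APLD hold at $x^*$. There are a neighborhood $U$ of $x^*$ and $\tau>0$, both independent of $f$, such that for $t\in(0,\tau]$ every local minimizer $\hat x\in U$ of $R(t)$ is a KKT point of $R(t)$.
\end{theorem}

\begin{proof}
Take $\tau$ from Lemma~\ref{lem:bound}. Choose $U$ open and so small that Lemmas~\ref{lem:reduce} and \ref{lem:bound} apply and that each $g_i$ and $H_i$ with a zero in $U$ vanishes at $x^*$.

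By \cite{AMS10}, every local minimizer of a nonlinear program with $C^1$ data is a limit of $\eps_k$-stationary points with $\eps_k\to0$ and nonnegative inequality multipliers. Let $x^k\to\hat x$ be such a sequence for $R(t)$. As $t$ is fixed, Lemma~\ref{lem:bound} applies for large $k$, so $\{\delta^k\}$ is bounded. By \eqref{eq:comp}, the multipliers of constraints that are inactive at $\hat x$ tend to zero.

The functions $g_i$ and $-H_i$ that vanish at $\hat x$ form an admissible set. Collect their multipliers in $y^k$, and put $v^k:=\sum_ay_a^k\nabla c_a(x^k)+\sum_j\mu_j^k\nabla h_j(x^k)$. Then
\[
\nabla f(x^k)+v^k+\sum_i\delta_i^k\nabla(G_iH_i)(x^k)\to0,\qquad\sum_ay_a^k|c_a(x^k)|\le|A|\eps_k\to0.
\]
Thus $\{v^k\}$ is bounded, and so are the vectors $(\bar y^k,\bar\mu^k)$ from Lemma~\ref{lem:reduce}. By \eqref{eq:red1}, any accumulation point of $(\bar y^k,\bar\mu^k,\delta^k)$ provides KKT multipliers at $\hat x$.
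\end{proof}

\subsection{Analytic and Semialgebraic Constraints}

For analytic data, a curve selection argument of \L ojasiewicz type can take the place of Lemma~\ref{lem:bound}. \L ojasiewicz-type assumptions were used to obtain asymptotic complementarity for other methods in \cite{AMS10,AHSS19}. Condition \eqref{eq:ccp} below is the analogue for T-stationarity of the cone-continuity conditions in \cite{AMRS16,AHSS19}.

We use the o-minimal structure of globally subanalytic sets \cite{vdD86,vdDM96}, and call its sets and maps \emph{definable}. Semialgebraic functions are definable. So are restrictions of real analytic functions to closed balls, and derivatives of definable functions. We need two further facts. First, a definable family of nonempty sets has a definable selection. Second, a definable function $u:(0,s_0)\to\R$ with $u(s)\to0$ as $s\downarrow0$ is given near $0$ by a convergent Puiseux series. Consequently, either $u$ vanishes near $0$ or
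\begin{equation}\label{eq:puiseux}
su'(s)=(\alpha+o(1))\,u(s)\qquad\text{for some }\alpha>0.
\end{equation}

\begin{theorem}\label{thm:analytic}
Let each of $g_i,h_j,G_i,H_i$ be real analytic or semialgebraic near $x^*$. Let $t_k\downarrow0$, $\eps_k=o(\sqrt{t_k})$, and let $x^k\to x^*$ be $\eps_k$-stationary points of $R(t_k)$ such that
\begin{equation}\label{eq:side}
H_i(x^k)^-=O(t_k)\quad(i=1,\dots,l),\qquad\liminf_{k\to\infty}\mu_j^kh_j(x^k)\ge0\quad(j=1,\dots,p).
\end{equation}
Then there are admissible vectors $y^k$ with
\[
\sum_ay_a^k\nabla c_a(x^k)+\sum_j\mu_j^k\nabla h_j(x^k)\to-\nabla f(x^*),\qquad y_a^kc_a(x^k)\to0,\qquad\mu_j^kh_j(x^k)\to0
\]
for all $a$ and $j$. In particular, $x^*$ is T-stationary if the outer limit of the cones $K(x)$ satisfies
\begin{equation}\label{eq:ccp}
\limsup_{x\to x^*}K(x)\subseteq K(x^*).
\end{equation}
\end{theorem}

\begin{proof}
Take multipliers as in \eqref{eq:setup}. Let $\phi_1,\dots,\phi_N$ be those among $g_i$, $h_j$, $-H_i$ and $G_iH_i$ that vanish at $x^*$, and let $z_1^k,\dots,z_N^k$ be their multipliers. All other multipliers tend to zero by \eqref{eq:comp}. Hence $\|\sum_jz_j^k\nabla\phi_j(x^k)\|\le M$ for some $M$. By \eqref{eq:comp} and \eqref{eq:side}, $\liminf_kz_j^k\phi_j(x^k)\ge0$ for every $j$.

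We claim that $z_j^k\phi_j(x^k)\to0$ for every $j$. Otherwise we may assume $z_1^k\phi_1(x^k)\ge\sigma>0$ along a subsequence. Then, for every small $s>0$, the system
\[
\|x-x^*\|\le s,\quad\Big\|\sum_jz_j\nabla\phi_j(x)\Big\|\le M,\quad z_1\phi_1(x)\ge\sigma,\quad z_j\phi_j(x)\ge-s\ \ (j=1,\dots,N)
\]
has a solution $(x,z)$. Select solutions $(x(s),z(s))$ definably. Applying \eqref{eq:puiseux} to the components of $x(s)-x^*$ gives $sx'(s)\to0$. Applying it to the functions $\phi_j(x(s))$ gives
\[
sx'(s)^T\sum_jz_j(s)\nabla\phi_j(x(s))=\sum_j(\alpha_j+o(1))\,z_j(s)\phi_j(x(s))
\]
with $\alpha_j>0$, where we put $\alpha_j:=1$ if $\phi_j(x(s))$ vanishes near $0$. As $s\downarrow0$, the left-hand side tends to zero, while the right-hand side is at least $\alpha_1\sigma/2-O(s)$. This contradiction proves the claim.

It follows that $0\le\delta_i^kt_k\le\delta_i^kG_i(x^k)H_i(x^k)+\eps_k\to0$ for all $i$. By \eqref{eq:side}, the numbers $\beta_k$ in Lemma~\ref{lem:delete} tend to zero, and \eqref{eq:products} completes the proof.
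\end{proof}

Note that \eqref{eq:side} holds whenever the iterates satisfy $H\ge0$ and $h=0$, in particular for KKT points.

\subsection{Complementarity Constraints}

If we add the inequalities $-G_i\le0$ $(i=1,\dots,l)$ to \eqref{eq:MPVC}, we obtain an MPCC, and $R(t)$ becomes the regularization of Scholtes. A feasible point $x^*$ of the MPCC is \emph{C-stationary} if
\[
-\nabla f(x^*)=\sum_i\lambda_i\nabla g_i(x^*)+\sum_j\mu_j\nabla h_j(x^*)-\sum_i\zeta_i^G\nabla G_i(x^*)-\sum_i\zeta_i^H\nabla H_i(x^*),
\]
where only functions vanishing at $x^*$ have nonzero coefficients, $\lambda\ge0$, and $\zeta_i^G\zeta_i^H\ge0$ for all $i$. Here $g$ denotes the original inequalities. \emph{MPCC-CPLD} is CPLD for the system in which the $G_i$ and $H_i$ vanishing at $x^*$ are treated as equations. By the argument used for case (c) of Theorem~\ref{thm:main}, it implies MPVC-CPLD for the enlarged problem, and hence MPVC-APLD. The next result therefore extends the convergence theorems for the Scholtes method in \cite{HKS13,KaS15}.

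\begin{corollary}\label{cor:MPCC}
Let $t_k\downarrow0$, $\eps_k=o(\sqrt{t_k})$, and let $x^k\to x^*$ be $\eps_k$-stationary points of the Scholtes regularization with $h(x^k)=o(t_k)$. If MPCC-CPLD holds at $x^*$, or only MPVC-APLD for the enlarged problem, then $x^*$ is C-stationary.
\end{corollary}

\begin{proof}
Take multipliers as in \eqref{eq:setup} and suppress the index $k$. Let $\xi_i\ge0$ be the multiplier of $-G_i\le0$. Put $\zeta_i^G:=\xi_i-\delta_iH_i(x)$ and $\zeta_i^H:=\nu_i-\delta_iG_i(x)$. These are the coefficients of $-\nabla G_i(x)$ and $-\nabla H_i(x)$ in $w$, and
\[
|\zeta_i^GG_i(x)+\delta_it|\le2\eps,\qquad|\zeta_i^HH_i(x)+\delta_it|\le2\eps.
\]
Theorem~\ref{thm:main} gives $\delta_it\to0$. Thus $\zeta_i^GG_i(x)$, $\zeta_i^HH_i(x)$ and $\lambda_ig_i(x)$ all tend to zero. In particular, the coefficients of functions that do not vanish at $x^*$ tend to zero, and we delete them.

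If $\zeta_i^G>0>\zeta_i^H$, then $|\zeta_i^H|\le\delta_iG_i(x)$, so
\[
\zeta_i^G|\zeta_i^H|\le\delta_i\zeta_i^GG_i(x)\le\delta_i(2\eps-\delta_it)\le\eps^2/t\to0.
\]
The case $\zeta_i^H>0>\zeta_i^G$ is symmetric. In both cases we delete a coefficient of smaller modulus.

These deletions change $w$ by $o(1)$ and achieve $\zeta_i^G\zeta_i^H\ge0$ for all $i$. The remaining coefficients define a vector $y\ge0$ for the enlarged problem with $\sum_ay_a|c_a(x)|\to0$. It is admissible, since the label of $G_i$ occurs only if $\zeta_i^G<0$ and that of $-H_i$ only if $\zeta_i^H>0$. Lemma~\ref{lem:reduce} replaces these coefficients by bounded ones. Because $0\le\bar y\le y$, the sign conditions are preserved. Any accumulation point gives C-stationarity.
\end{proof}

\section{Sharpness and Theoretical Comparison}\label{sec:sharp}

In all examples of this section, $x^*=0\in\R^2$, and multipliers that are not mentioned are zero.

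\subsection{The Tolerances}

\begin{example}\label{ex:tolerance}
Let $\kappa>0$, $f=\kappa(x_2-x_1)$, $G=x_1$ and $H=x_2$. MPVC-LICQ holds at $x^*$. The unique multipliers are $\eta^G=\eta^H=\kappa$, so $x^*$ is not T-stationary. More precisely, $\dist(-\nabla f(x^*),K(x^*))=\kappa$. Now take
\[
x^t=(0,\sqrt t)^T,\qquad\nu=\kappa,\qquad\delta=\kappa/\sqrt t.
\]
This point is feasible, $\nabla f+w=0$, and both products in \eqref{eq:comp} have modulus $\kappa\sqrt t$. Hence $x^t$ is $\kappa\sqrt t$-stationary for $R(t)$.
\end{example}

Thus \eqref{eq:main} has the correct order as $\kappa\downarrow0$. Moreover, a pair of null sequences $\{t_k\}$, $\{\eps_k\}$ guarantees T-stationarity of all limits satisfying MPVC-MFCQ \emph{if and only if} $\liminf\eps_k/\sqrt{t_k}=0$.

With the same constraints and $f=-x_1-x_2$, the points $(\sqrt t,\sqrt t)^T$ are KKT points with $\delta=t^{-1/2}$, and their limit is not M-stationary. This standard example shows that neither T-stationarity nor the order of $\delta^k$ in Theorem~\ref{thm:main} can be improved.

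The next example shows that $o(t_k)$ cannot be replaced by $O(t_k)$ in case (b), and that the side condition in case (c) cannot be omitted.

\begin{example}\label{ex:equality}
Let $\kappa>0$, $f=-x_2$, $h=\kappa x_1$, $G=x_1$ and $H=1+x_2$. These functions are affine, so MPVC-CPLD holds. The point $x^t=(t,0)^T$ with $\delta=1/t$ and $\mu=-1/(\kappa t)$ is $\kappa t$-stationary for $R(t)$. Its only nonzero residual is $h(x^t)=\kappa t$. The limit is not even weakly stationary, since $\nabla h$ and $\nabla G$ lie in $\R\times\{0\}$.
\end{example}

Similarly, $O(t_k)$ in \eqref{eq:side} cannot be replaced by $O(t_k^\theta)$ for any $\theta<1$.

\begin{example}
For an integer $q\ge2$, let $f=x_1-qx_2$, $(G_1,H_1)=(x_1,-x_2^q)$ and $(G_2,H_2)=(0,x_2)$. Then $K(x)\subseteq[0,\infty)\times\R=K(x^*)$ for all $x$, so \eqref{eq:ccp} holds. For $s>0$ and $t=s^{q+1}$, the point $(-s,s)^T$ with $\delta_1=s^{-q}$ satisfies $G_1H_1=t$ and $\nabla f+w=0$. Its only nonzero residual is $H_1^-=t^{q/(q+1)}$. The limit is not weakly stationary, since this would require $\eta_1^G=-1$.
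\end{example}

\subsection{The Constraint Qualification}

In the usual hierarchy for nonlinear programs, relaxed CPLD is followed by the constant rank of the subspace component condition (CRSC) \cite{AHSS12b}, which implies both cone-continuity \cite{AMRS16} and Abadie's condition. None of the latter three suffices for $C^\infty$ data, and neither does a local error bound.

\begin{example}\label{ex:smooth}
Let $\psi(s):=e^{-1/s^2}\sin(1/s)$ for $s\ne0$ and $\psi(0):=0$. Consider
\[
f=-x_2,\qquad g_1=-x_1,\qquad g_2=\psi(x_1),\qquad G=x_1,\qquad H=1+x_2.
\]
Near $x^*$, the feasible set is described by $g_1,g_2,G\le0$ and equals the $x_2$-axis. The distance to it is $\max\{g_1,G\}$. At every $x$, the gradients of these three functions generate the cone $K(x)=\R\times\{0\}$. So this system satisfies an error bound, CRSC and \eqref{eq:ccp}.

For $t_k:=1/(2\pi k)$ we have $\psi(t_k)=0$ and $\psi'(t_k)<0$. Hence $x^k=(t_k,0)^T$ is a KKT point of $R(t_k)$, with $\delta=1/t_k$ and $\lambda_2=-1/(t_k\psi'(t_k))$. The limit is not weakly stationary.
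\end{example}

In particular, Theorem~\ref{thm:analytic} does not extend to $C^\infty$ constraints.

We now show in which sense MPVC-APLD is optimal. For an admissible set $S$, consider
\begin{equation}\tag{NLP($S$)}
\min f(x)\ST h(x)=0,\quad c_a(x)\le0\quad(a\in S).
\end{equation}
This is an MPVC with $l=0$. It coincides with its own regularization, and its T-stationary points are its KKT points. We call a constraint qualification \emph{hereditary} if, whenever it holds for \eqref{eq:MPVC} at $x^*$, it also holds at $x^*$ for NLP($S$) for every admissible $S$. MPVC-LICQ, MPVC-MFCQ and MPVC-CPLD are hereditary. So is MPVC-APLD, because the circuits of NLP($S$) are the circuits contained in $S$.

The proof below tests the constraints with linear objectives, as in the characterizations of weakest strict constraint qualifications in \cite{AMRS16,AMRS18}.

\begin{theorem}\label{thm:weakest}
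Suppose that a hereditary constraint qualification guarantees, for all MPVCs, that limits of $\eps_k$-stationary points of $R(t_k)$ with $t_k\downarrow0$ and $\eps_k=o(t_k)$ are T-stationary. Then it implies MPVC-APLD.
\end{theorem}

\begin{proof}
Let MPVC-APLD fail at $x^*$. We construct an admissible set $S$, points $x^k\to x^*$, vectors $y^k\ge0$ in $\R^S$ and unit vectors $v^k$ such that
\begin{equation}\label{eq:bad}
v^k\in\sum_{a\in S}y_a^k\nabla c_a(x^k)+L(x^k),\qquad y_a^kc_a(x^k)\to0\ \ (a\in S),\qquad v^k\perp W,
\end{equation}
where $W:=L(x^*)+\spn\{\nabla c_a(x^*)\mid a\in S\}$.

If $\dim L(x)$ is not constant near $x^*$, there are $x^k\to x^*$ with $\dim L(x^k)>\dim L(x^*)$. Take $S=\emptyset$ and unit vectors $v^k\in L(x^k)\cap L(x^*)^\perp$.

Otherwise there are a circuit $S$ and points $x^k\to x^*$ with $d_S(x^k)>k\sum_{a\in S}|c_a(x^k)|$. By \eqref{eq:line}, $\dim W=|S|+|B|-1$. Hence there are unit vectors $(z^k,m^k)\in\R^S\times\R^B$ with
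\[
r^k:=\sum_{a\in S}z_a^k\nabla c_a(x^k)+\sum_{j\in B}m_j^k\nabla h_j(x^k)\in W^\perp.
\]
Along a subsequence, $(z^k,m^k)\to(z,m)$. The limit of $r^k$ lies in $W\cap W^\perp=\{0\}$. By the choice of $B$ and \eqref{eq:line}, $z$ is a nonzero multiple of $z^S$. After rescaling $(z^k,m^k)$, we may thus assume that $z^k$ lies in the simplex for large $k$. Then
\[
\|r^k\|\ge d_S(x^k)>k\sum_{a\in S}|c_a(x^k)|,
\]
and \eqref{eq:bad} holds with $v^k:=r^k/\|r^k\|$ and $y^k:=z^k/\|r^k\|$.

In either case, pass to a subsequence with $v^k\to v$ and put $f(x):=-v^Tx$. By \eqref{eq:bad}, the points $x^k$ are $\eps_k$-stationary for NLP($S$) with suitable $\eps_k\downarrow0$. For $t_k:=\sqrt{\eps_k}$ we have $\eps_k=o(t_k)$. But $v$ is a unit vector orthogonal to $W$, so $x^*$ is not a KKT point of NLP($S$). The given constraint qualification therefore fails at $x^*$ for NLP($S$). Being hereditary, it also fails for \eqref{eq:MPVC}.
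\end{proof}

\subsection{Comparison of the Convergence Results}

Table~\ref{tab:comparison} lists the hypotheses under which the limit is T-stationary. The last row requires analytic or semialgebraic constraints. The other rows hold for $C^1$ data.

\begin{table}[htb]
\caption{Conditions for T-stationarity of limits of $\eps_k$-stationary points}\label{tab:comparison}
\centering
\begin{tabular}{llll}
\toprule
result & CQ at $x^*$ & $\eps_k$ & further assumptions\\
\midrule
\cite[Theorem~3.1]{HPPSS} & MPVC-MFCQ & $O(t_k)$ & none\\
Theorem~\ref{thm:main}(a) & MPVC-MFCQ & $o(\sqrt{t_k})$ & none\\
Theorem~\ref{thm:main}(b) & MPVC-APLD & $o(\sqrt{t_k})$ & $h(x^k)=o(t_k)$\\
Theorem~\ref{thm:main}(c) & MPVC-CPLD & $o(\sqrt{t_k})$ & $|\mu_j^kh_j(x^k)|\le\eps_k$\\
Theorem~\ref{thm:analytic} & cone-continuity \eqref{eq:ccp} & $o(\sqrt{t_k})$ & \eqref{eq:side}\\
\bottomrule
\end{tabular}
\end{table}

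\section{Final Remarks}\label{sec:final}

The global regularization yields T-stationary limits under a constraint qualification weaker than the MPVC-CPLD used for the other three schemes in \cite{HPPSS}, and it does so with inexact subproblem solutions. The critical scale for the tolerance is $\sqrt t$. The proofs also show where accuracy matters. Apart from the equations, a rate is needed only for the products in \eqref{eq:comp} and for the violation of $H\ge0$. The gradient of the Lagrangian may tend to zero arbitrarily slowly.

Theorem~\ref{thm:weakest} establishes the optimality of MPVC-APLD among hereditary conditions only. For analytic constraints, Theorem~\ref{thm:analytic} allows the non-hereditary condition \eqref{eq:ccp}. For general $C^1$ constraints, Example~\ref{ex:smooth} rules out the standard non-hereditary candidates, and we leave open whether there is a useful substitute.

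\end{document}
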